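# LINEAR PROGRAMS ON WHICH MOST TRAJECTORIES OF THE SQUARED-SLACK GRADIENT PROJECTION METHOD ARE EXPONENTIALLY LONG

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanabe's continuous gradient projection method with squared slack variables is studied on linear programs. For each $k\ge2$ a program with $O(k)$ constraints is constructed whose feasible set lies between the cubes $(1-2^{-k})[-1,1]^n$ and $[-1,1]^n$. The trajectory from every point of the smaller cube has length at least $2^k$. On the same program this bound holds for every Hessian metric between the Euclidean metric and $2^k$ times Tanabe's, except for a fraction $O(k2^{-k})$ of the initial points. The coefficients have exponentially many digits. Upper bounds show that a single exponential in the number of constraints is the true order.

## 1. Introduction

A lower bound is proved for the length of the trajectories of Tanabe's method [16]. The method turns inequalities into equations by squared slack variables and follows the projected gradient on the resulting manifold. Tanabe proved that a bounded trajectory has length less than $\kappa\sqrt t$ at time $t$, where $\kappa^2$ is the total increase of the objective. He also reported that his algorithm is free from hunting near a maximal point. We ask how far his bound can be improved for linear programs, if one may draw the initial point at random and tune the metric.

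In § 5 we obtain a program with $O(k)$ constraints on which most trajectories cover a distance $2^k$ while staying within $2^{-3k}$ of a maximal point. This remains true for every Hessian metric between the Euclidean metric and $2^k$ times Tanabe's, even one chosen with knowledge of the solution.

We also determine the dependence on time. For programs with $m$ constraints, normalized as in § 2 and started at the centre, $\kappa\sqrt t$ can be replaced by $\sqrt{2m\log(1+t)}$. The exponent $1/2$ of the logarithm cannot be lowered, even at the price of a factor $2^{o(m)}$.

The closest earlier examples concern specially placed paths. Megiddo and Shub [14] followed the edges of a Klee–Minty cube by starting very near the boundary. Deza et al. [7] bent the central path with exponentially many redundant constraints. Torralba, and later Bolte and Pauwels (see [6]), used nested planar convex sets to build a non-polyhedral objective with a Tikhonov path of infinite length. With few constraints, exponential lower bounds are known for the curvature of the central path [1], for the number of steps of barrier methods [2], and for the number of pieces of a regularization path [8, 13]. Those quantities do not bound length from below. Lengths of unconstrained gradient flows are treated in [9].

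We borrow nested planar sets from [6], widely separated scales from [1], and the isolation of two coordinates by rescaling from [8]. To our knowledge, a length bound that holds for most initial points, and for a whole class of metrics on one program, is new.

## 2. The Statement of the Problem

We maximize $f(x)=\langle c,x\rangle$, $c\ne0$, on
$$K=\{x\in R^n;\ g_j(x)\ge0,\ j=1,\dots,m\},$$
where the $g_j$ are affine. We write $f^*$ for the maximum and $x^*$ for a maximal point.

**Assumption.**

1) $K$ is bounded and has interior points.
2) At each point of $K$ the gradients of the active constraints are linearly independent.

Condition 2) is the rank condition of [16] for the manifold
$$V=\{X=(x,\xi)\in R^{n+m};\ g_j(x)=\xi_j^2,\ j=1,\dots,m\}.$$
Tanabe's system is
$$dX/dt=\Psi(X),\tag{1}$$
where $\Psi(X)$ is the orthogonal projection of $(c,0)$ on the tangent space of $V$. We always start over an interior point $x^0$ of $K$, and put $\kappa^2=f^*-f(x^0)$. The length $l(t)$ of the trajectory satisfies
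$$dl/dt=\|\Psi\|,\qquad df/dt=\|\Psi\|^2\tag{2}$$
by [16, Theorem 4 and Corollary 6].

Over the interior of $K$, the metric induced on $V$ is $\|dx\|^2+\sum_j(dg_j)^2/(4g_j)$. This is the Hessian of
$$h_0(x)=\tfrac12\|x\|^2+\tfrac14\sum_jg_j(x)\log g_j(x).$$
For $\chi\ge1$, let $\mathcal H(\chi)$ be the class of functions $h$ that are continuous on $K$, are $C^2$ in its interior, and satisfy there
$$I\preceq\nabla^2h\preceq\chi\nabla^2h_0.\tag{3}$$
The *path of $h$ from $x^0$* is
$$x(t)=\arg\max_{x\in K}\{tf(x)-D(x)\},\qquad t\ge0,\tag{4}$$
where $D(x)=h(x)-h(x^0)-\langle\nabla h(x^0),x-x^0\rangle$. We put $H=D(x^*)$.

A program is *normalized* if $\|c\|_1\le2$ and its constraints come in pairs $1\pm\langle a_l,x\rangle\ge0$, where $\|a_l\|_1\le2$ and the $n$ coordinate vectors are among the $a_l$. Then $K=-K\subset[-1,1]^n$ and $n\le m/2$.

For a normalized program, $\mathcal H(\chi)$ contains the class $\mathcal S(\chi)$ of functions
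$$h=\tfrac12\sum_i\omega_ix_i^2+\tfrac14\sum_j\sigma_jg_j\log g_j,\qquad 0\le\omega_i,\sigma_j\le\chi,$$
in which either all $\omega_i\ge1$ or all $\sigma_j\ge2$. Positive weights describe Tanabe's method after rescaling the variables and the constraints. The choice $\omega_i=1$, $\sigma_j=0$ gives the Euclidean projection of the ray $x^0+tc$ on $K$. The choice $\omega_i=0$, $\sigma_j=4$, $x^0=0$ gives the entropic regularization path.

The problem is to estimate the lengths of these paths for typical $x^0$.

## 3. Theoretical Bases

The first proposition is standard; see [3, 11].

**Proposition 1.** Let $h\in\mathcal H(\chi)$.

1) The path is continuous, $x(0)=x^0$, the function $f(x(t))$ is nondecreasing, and $f^*-f(x(t))\le H/t$. The point $x(t)$ minimizes $D$ on $\{x\in K;\ f(x)\ge f(x(t))\}$.
2) For $h=h_0$, the path is the $x$-part of the solution of (1).

*Proof.* Continuity follows from strong convexity. Adding the maximality inequalities at two times gives monotonicity. Comparison with $x^*$ in (4) gives the bound $H/t$, and the minimizing property is immediate from (4).

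For $h=h_0$ the maximizer is interior, since $s\log s$ has slope $-\infty$ at $0$. Hence $\nabla h_0(x(t))=\nabla h_0(x^0)+tc$, and so $\nabla^2h_0(x)\,dx/dt=c$. This is the gradient system of $f$ for the metric of $V$, which is (1). ∎

The next estimate is uniform over $\mathcal H(\chi)$ and holds up to the boundary.

**Proposition 2.** Let the program be normalized, $h\in\mathcal H(\chi)$, $0<\varepsilon<1$ and $x^0\in(1-\varepsilon)K$. If $x,x'\in K$ and $\|x-x'\|_\infty\le\varepsilon$, then
$$|D(x)-D(x')|\le16\chi m\sqrt\varepsilon .$$

*Proof.* Adding a linear function to $h$ does not change $D$, so assume $\nabla h(0)=0$. For $z\in K$ and $0\le s<1$ we have $g_j(sz)\ge1-s$. Thus (3) gives
$$\langle\nabla^2h(sz)v,v\rangle\le2\chi m\|v\|_\infty^2/(1-s).$$
By Schwarz's inequality and $\|z\|_\infty\le1$, we get $\|\nabla^2h(sz)z\|_1\le2\chi m/(1-s)$. Integration yields
$$\|\nabla h(sz)\|_1\le2\chi m\log\frac1{1-s}.$$

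Join $x$, $(1-\varepsilon)x$, $(1-\varepsilon)x'$ and $x'$ by three segments. On each of them $h$ varies by at most $2\chi m\varepsilon(1+\log(1/\varepsilon))$. The same number bounds $|\langle\nabla h(x^0),x-x'\rangle|$. Finally, $\varepsilon(1+\log(1/\varepsilon))\le2\sqrt\varepsilon$. ∎

We now give the upper bounds with which our examples will be compared. Part 1) uses the usual Lyapunov function [3]. Part 2) integrates the reciprocal of the gradient norm over the values of $f$, as in [12].

**Theorem 3.** Let $\phi_1<\dots<\phi_\nu$ be the values of $f$ at the vertices of $K$, and let $R^2=(\operatorname{diam}K)^2+\frac14\max_K\sum_jg_j$. The trajectory of (1) satisfies

1) $l(t)\le\sqrt{2H\log(1+\kappa^2t/H)}$,
2) $l(\infty)\le\pi R(\nu-1)$,
3) $l(\infty)\le\sqrt{2H\log\bigl(1+\kappa^2/(\phi_\nu-\phi_{\nu-1})\bigr)}+\pi R$.

*Proof.* The nonnegative quantity
$$h_0(x^*)-h_0(x(t))-\langle\nabla h_0(x(t)),x^*-x(t)\rangle$$
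equals $H$ at $t=0$ and has derivative $f(x(t))-f^*$. Therefore, by (2) and integration by parts,
$$\int_0^ts\|\Psi\|^2ds=\int_0^t\bigl(f(x(t))-f(x(s))\bigr)ds\le H.$$
Also $\int_0^t\|\Psi\|^2ds\le\kappa^2$. Schwarz's inequality with the weight $s+H/\kappa^2$ gives 1).

Next let $x$ be an interior point with $\phi_i<f(x)<\phi_{i+1}$. Write $x$ as the mean of a random vertex $P$, and let $\sigma^2$ be the variance of $f(P)$. Since $(f(P)-\phi_i)(f(P)-\phi_{i+1})\ge0$,
$$\sigma^2\ge(f(x)-\phi_i)(\phi_{i+1}-f(x)).$$
Put $\zeta=(f(P)-f(x))/\sigma$ and $v=\mathbb E[\zeta(P-x)]$. Then $\langle c,v\rangle=\sigma$, $\|v\|\le\operatorname{diam}K$, and
$$\langle\nabla g_j,v\rangle^2=\bigl(\mathbb E[\zeta g_j(P)]\bigr)^2\le g_j(x)\,\mathbb E[\zeta^2g_j(P)].$$
So $v$ has length at most $R$ in the metric of $V$, and hence $\|\Psi\|\ge\sigma/R$. By (2), the part of the trajectory between the levels $\phi_i$ and $\phi_{i+1}$ has length at most
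$$R\int_{\phi_i}^{\phi_{i+1}}\frac{d\phi}{\sqrt{(\phi-\phi_i)(\phi_{i+1}-\phi)}}=\pi R.$$
This proves 2). By Proposition 1, $f\ge\phi_{\nu-1}$ from time $H/(\phi_\nu-\phi_{\nu-1})$ on. Applying 1) up to that time and the last estimate afterwards gives 3). ∎

## 4. Construction of the Linear Programs

We first describe a sequence of polygons on which the minimizers of a smooth convex function must oscillate. We then make these polygons appear, approximately, as the upper level sets of a small linear program.

Fix integers $q\ge2$, $d\ge1$ and a number $\chi\ge4$. Put
$$N=3q^d,\qquad r=\frac1{16\chi^3},\qquad o=\Bigl(1-\frac1{2\chi},\,0\Bigr).$$
Let $M=2^b$ be the power of two with $4\sqrt N\le M<8\sqrt N$, and let $U$ be the closed disc with centre $o$ and radius $r$. Implied constants in this section are absolute.

Write $e(\phi)=(\cos\phi,\sin\phi)$. For $s=0,1,2$ define
$$p_s(w)=\max\Bigl\{\Bigl\langle w,e\Bigl(\phi+\frac{2\pi s}{3M}\Bigr)\Bigr\rangle;\ \phi\text{ an odd multiple of }\frac\pi M\Bigr\}.$$
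Since $\sec(\pi/M)\le1+8M^{-2}$,
$$p_s(w)\le\|w\|\le(1+8M^{-2})\,p_s(w).\tag{5}$$
For $0\le i<N$ let
$$Z_i=\{u\in R^2;\ p_{i\bmod3}(u-o)\le r_i\},\qquad r_i=\frac r2\Bigl(1-\frac{8(i+1)}{M^2}\Bigr).$$
These are regular $M$-gons contained in $U$, and $r/4\le r_i\le r/2$.

**Proposition 4.** Let $\Phi$ be a $C^2$ function on $U$ with
$$I\preceq\nabla^2\Phi\preceq2\chi^2I,\qquad\|\nabla\Phi(o)\|\ge\frac1{4\chi},$$
and let $u_i$ minimize $\Phi$ on $Z_i$. Among any three consecutive points $u_i$, two are at distance at least $r/(3M)$.

*Proof.* On $U$ we have $\|\nabla\Phi\|\ge1/(8\chi)=2\chi^2r$, so $u_i$ is on the boundary of $Z_i$. Among three consecutive points, either two are vertices of their polygons or two are relatively interior to edges.

Two vectors of length at least $\ell$ that make an angle at least $2\pi/(3M)$ differ by at least $2\ell\sin(\pi/(3M))\ge4\ell/(3M)$.

In the first case we apply this to the two vectors $u_i-o$, with $\ell=r/4$. In the second case the two vectors $-\nabla\Phi(u_i)$ are outer normals of the edges, and we apply it to them with $\ell=2\chi^2r$. As $\nabla\Phi$ has Lipschitz constant $2\chi^2$, the two points are then at least $4r/(3M)$ apart. ∎

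One polygon has a short description by the folding construction of Ben-Tal and Nemirovski [5]. We recall the proof because we need an error estimate.

**Proposition 5.** For each $s$ there is a system of $2b+1$ linear inequalities in $(w,\lambda)\in R^2\times R$ and $b$ further variables, with coefficients in $[-1,1]$, such that:

1) If $p_s(w)\le\lambda$, the system can be satisfied with the further variables in $[0,\|w\|]$.
2) If no inequality is violated by more than $\varepsilon$, then $p_s(w)\le\lambda+(b+1)\varepsilon$.

*Proof.* After a rotation, $s=0$. Let $\psi_j=2^{j-1}\pi/M$, $S_0=\{0\}$ and $S_j=\pm(\psi_j+S_{j-1})$ for $1\le j\le b$. Put $\Pi_j(w)=\max_{\phi\in S_j}\langle w,e(\phi)\rangle$. Then $\Pi_b=p_0$ and $\Pi_0(w)=w_1$.

Set $w^b=w$. For $j=b,\dots,1$, introduce a variable $z_j$, require $z_j\ge\pm w^j_2$, and let $w^{j-1}$ denote $(w^j_1,z_j)$ rotated through $-\psi_j$. Finally require $w^0_1\le\lambda$.

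The angles in $\psi_j+S_{j-1}$ lie in $(0,\pi)$. Hence $z_j\ge|w^j_2|-\varepsilon$ implies $\Pi_j(w^j)\le\Pi_{j-1}(w^{j-1})+\varepsilon$, which gives 2). The choice $z_j=|w^j_2|$ gives $\Pi_j(w^j)=\Pi_{j-1}(w^{j-1})$ and preserves the norm, which gives 1). ∎

The main step is to make a single variable $\theta$ run through all $N$ polygons, using only $O(qd)$ inequalities. Index the coordinates of $R^3$ by $0,1,2$, with coordinate vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$ and $\mathbf1=(1,1,1)$. Put
$$v_i=i\mathbf1+\mathbf e_{i\bmod3}.$$
Vector inequalities are coordinatewise. The sequence $v_i$ is nondecreasing.

**Proposition 6.** Let $\mu\le1$ be a power of two, and put $\gamma=(\mu/8)^{2(3q-2)^d}$. There are numbers $1=\theta_0>\dots>\theta_{N-1}=\gamma$ and a cone $\mathcal C\subset R\times R^3\times R$ such that, for all $i<N$:

1) $(1,v_i,\theta_i)\in\mathcal C$.
2) Every $(a,v,\theta)\in\mathcal C$ satisfies
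$$F_i(a,v,\theta)\equiv v-av_i+\mu(a+\theta/\theta_i)\mathbf1\ge0.$$

The cone is a coordinate projection of the solution set of $O(qd+1)$ homogeneous linear inequalities in $O(qd+1)$ variables. These counts do not depend on $\mu$. The coefficients are integer multiples of $\gamma$, of absolute value at most $N$. Each point in 1) has a preimage with all coordinates in $[0,N]$.

*Proof.* We use induction on $d$, starting at $d=0$. At every stage
$$\gamma\le\mu/(8N).\tag{6}$$
Indeed this holds for $d=0$, and $\gamma^{3q-2}\le\gamma/q$.

For $d=0$, let $\theta_i=(\mu/8)^i$ and let $\mathcal C$ be generated by the three points in 1). It suffices to check 2) at each generator $(1,v_j,\theta_j)$. If $j\ge i$, then $v_j\ge v_i$. If $j<i$, then $v_j-v_i\ge-3\cdot\mathbf1$ and $\mu\theta_j/\theta_i\ge8$.

Now let $N,\gamma,\theta_i,\mathcal C$ belong to one stage. Put $\varepsilon=\gamma/2$ and $\delta=\gamma^3$. Consider points $P_j=(a^j,v^j,\theta^j)$, $0\le j<q$, where superscripts on $a,v,\theta$ are indices, subject to
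$$0\le v^j\le Na^j\mathbf1,\qquad\gamma a^j\le\theta^j\le a^j,\qquad\sum_j\varepsilon^jP_j\in\mathcal C.\tag{7}$$
These conditions imply $a^j\ge0$. The new cone consists of all the sums
$$\sum_j\bigl(a^j,\ v^j+jNa^j\mathbf1,\ \delta^j\theta^j\bigr).\tag{8}$$
This resembles Balas's formulation of a union [4], but the $q$ pieces share one copy of $\mathcal C$. Thus only $O(q)$ variables and inequalities are added.

For $s<q$ and $i<N$ define $\theta_{sN+i}=\delta^s\theta_i$. These numbers decrease to $\gamma^{3q-2}$. We have $v_{sN+i}=v_i+sN\mathbf1$. Taking $P_s=(1,v_i,\theta_i)$ and all other $P_j=0$ proves 1) and the assertion on preimages. The assertion on coefficients is read off from (7) and (8).

To prove 2), fix $s$ and $i$. The value of $F_{sN+i}$ at the point (8) is $\sum_jW_j$, where
$$W_j=v^j-a^jv_i+(j-s)Na^j\mathbf1+\mu\bigl(a^j+\delta^{j-s}\theta^j/\theta_i\bigr)\mathbf1.$$
By (7) and the induction hypothesis, $\sum_j\varepsilon^{j-s}F_i(P_j)\ge0$. It therefore suffices to show that
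$$W_j\ge\varepsilon^{j-s}F_i(P_j)\quad\text{for each }j.\tag{9}$$
For $j=s$ the two sides are equal.

For $j>s$, the bound $v_i\le N\mathbf1$ gives $W_j\ge v^j+\mu a^j\mathbf1$. On the other hand,
$$F_i(P_j)\le v^j+\mu(1+1/\gamma)a^j\mathbf1.$$
Since $\varepsilon(1+1/\gamma)\le1$, (9) follows.

For $j<s$, put $w=s-j$ and $\zeta=\theta^j/\theta_i$. Then $a^j\le\zeta/\gamma$, so
$$W_j\ge\Bigl(\mu\delta^{-w}-\frac{(w+1)N}\gamma\Bigr)\zeta\mathbf1,\qquad F_i(P_j)\le\frac{N+2}\gamma\,\zeta\mathbf1.$$
As $w+1\le\varepsilon^{-w}$, it is enough that $\mu(\varepsilon/\delta)^w\ge(2N+2)/\gamma$. By (6), the left side is at least $\mu/(2\gamma^2)\ge4N/\gamma$. This proves (9). ∎

We now place the construction in a thin layer next to a facet of a cube. Put
$$\beta=C(qd)^2(3q)^d\log\chi,\tag{10}$$
where $C$ is a sufficiently large absolute constant.

**Proposition 7.** There is a normalized program satisfying the Assumption, in variables $x=(\alpha,u,y)\in R\times R^2\times R^{n-3}$, with $m=O(qd)$ constraints and rational coefficients of at most $\beta$ bits, having the following properties. There are levels $f_0<\dots<f_{N-1}\le f^*-2^{-\beta}$ and a number $\mu>0$ with
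$$\chi m\sqrt\mu\le\frac1{400}\Bigl(\frac r{12M}\Bigr)^2\tag{11}$$
such that, writing $\iota(u)=(1-\mu,u,0)$:

1) The Hausdorff distance, in the maximum norm, between $K_i=\{x\in K;\ f(x)\ge f_i\}$ and $\iota(Z_i)$ is at most $2\mu$.
2) If $\|x\|_\infty\le1-1/\chi$, then $f(x)<f_0$ and $g_j(x)\ge1/(2\chi)$ for all $j$.
3) Each constraint other than the $1\pm x_i$ satisfies $\|\nabla_ug_j\|\le\mu/2$, and $g_j\ge\mu/2$ on $\iota(U)$.

*Proof.* The number $m$ below depends only on $q$ and $d$. We may therefore take for $\mu$ the largest power of two satisfying (11). Then $\log(1/\mu)=O(qd\log\chi)$, and the number $\gamma$ of Proposition 6 satisfies
$$m\log(1/\gamma)=O\bigl((qd)^2(3q)^d\log\chi\bigr).\tag{12}$$

*An auxiliary system.* Use Propositions 5 and 6 to express
$$(1,v,\theta)\in\mathcal C,\qquad p_s(u-o)\le\frac r2\Bigl(1-\frac{8\langle v,\mathbf e_s\rangle}{M^2}\Bigr),\quad s=0,1,2.\tag{13}$$
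Let $y$ consist of $y_1=\theta$, the remaining variables of Proposition 6 divided by $N$, and the further variables of Proposition 5. Add the inequalities $|y_j|\le1$. After multiplying all rows by a common factor, which can be taken at least $\gamma^{O(1)}$, we obtain $O(qd)$ inequalities
$$\langle E_l,u\rangle+\langle G_l,y\rangle\le b_l,\qquad\|E_l\|_1+\|G_l\|_1+|b_l|\le\frac1{2\chi}.\tag{14}$$
We claim two properties.

(a) For $u\in Z_i$ there is a solution $(u,y)$ of (14) with $y_1=\theta_i$.

(b) There is $\varepsilon_0$ with $\gamma^{O(m)}\le\varepsilon_0\le1$ such that the following holds. If $(u,y)$ violates (14) by at most $\varepsilon_0$ and $y_1\le2\theta_i$, then $\|y\|_\infty\le2$ and $\operatorname{dist}(u,Z_i)\le\mu$.

For (a), take $v=v_i$. In (13) the right side is $r_i$ for $s=i\bmod3$. For the other two values of $s$ it is at least $(1+8M^{-2})r_i$, so those inequalities follow from (5). The bounds on $y$ follow from Propositions 5 and 6.

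For (b), we use the following error bound [15, Theorem 10.5, with zero objective]. Suppose that $A$ has $p$ columns and that the inverses of its nonsingular submatrices have entries of absolute value at most $\Gamma$. If $Az\le a$ is solvable, every solution of $Az\le a+\varepsilon\mathbf1$ is within $p\Gamma\varepsilon$, in the maximum norm, of a solution of $Az\le a$.

For the system describing $(1,v,\theta)\in\mathcal C$, Cramer's rule gives $p\Gamma\le\gamma^{-O(m)}$. So for a suitable $\varepsilon_0\ge\gamma^{O(m)}$ there is $(1,v',\theta')\in\mathcal C$ with $\|v'-v\|_\infty\le\mu$ and $\theta'\le2\theta_i+\gamma\le3\theta_i$. Proposition 6 then gives $v\ge v_i-5\mu\mathbf1$.

Decrease $\varepsilon_0$ by a factor $\gamma^{O(1)}$ if necessary. Then $\|y\|_\infty\le2$, and Proposition 5 gives
$$p_{i\bmod3}(u-o)\le r_i+20r\mu M^{-2}+\mu/4\le r_i+\mu/2.$$
Contracting $u$ towards $o$ and using (5) proves (b).

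*The program.* Let $\tau$ be the largest power of two not exceeding $\mu\varepsilon_0/8$. Put
$$\bar a_l=(1-\tau-\mu b_l,\ \mu E_l,\ G_l),$$
and let $a_l$ be any vector with $\|a_l-\bar a_l\|_1\le\tau$. Define
$$K=\{x;\ \|x\|_\infty\le1,\ |\langle a_l,x\rangle|\le1\text{ for all }l\},$$
$$f(x)=\alpha-\tau y_1,\qquad f_i=1-2\tau\mu\theta_i.$$

We have $\|a_l\|_1\le1+1/(2\chi)$, so the program is normalized. Together with $(1-1/\chi)(1+\tau)<f_0$, this bound also gives 2).

The $u$-part of $a_l$ has norm at most $\mu/8+\tau\le\mu/4$. For $u\in U$,
$$0\le\langle a_l,\iota(u)\rangle\le1-\mu+\mu/8+\tau\le1-3\mu/4.$$
This proves 3).

Let $u\in Z_i$, take $y$ from (a), and put $\bar x=(1,u,\mu y)$. Then $1/2\le\langle\bar a_l,\bar x\rangle\le1-\tau$, so $\bar x\in K$. Moreover,
$$f(\bar x)=1-\tau\mu\theta_i\ge f_i+\tau\mu\gamma,\qquad\|\bar x-\iota(u)\|_\infty\le\mu.$$
This proves one half of 1). By (12), it also shows that $f_{N-1}\le f^*-2^{-\beta}$.

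Conversely, let $x=(\alpha,u,y)\in K_i$. Since $\alpha\le1$ and $y_1\ge-1$, we have $y_1\le2\mu\theta_i$ and $\alpha\ge1-2\tau$. Hence
$$\mu(\langle E_l,u\rangle-b_l)+\langle G_l,y\rangle=\langle\bar a_l,x\rangle-(1-\tau)\alpha+\mu b_l(\alpha-1)\le5\tau.$$
So (b) applies to $(u,y/\mu)$. It gives $\|y\|_\infty\le2\mu$ and $\operatorname{dist}(u,Z_i)\le\mu$, which completes 1).

*The choice of the $a_l$.* If condition 2) of the Assumption fails at some point, then at least $n+1$ constraints, from distinct pairs, are active at some vertex. The determinant of the corresponding rows $(\nabla g_j,1)$ then vanishes.

Each such determinant is a nonzero polynomial in the entries of the $a_l$, of degree at most one in each entry. Indeed, the gradients coming from the cube are affinely independent, and the other gradients are free. There are at most $3^m$ determinants, so their product cannot vanish on a whole grid with more than $3^m$ values in each coordinate. We can therefore choose the $a_l$ on a dyadic grid of mesh about $\tau/(3^mn)$. By (12), the coefficients then have at most $\beta$ bits. ∎

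## 5. Lengths of the Trajectories

**Theorem 8.** Let $q\ge2$ and $d\ge1$ be integers, let $\chi\ge4$, and consider the program of Proposition 7. Call $x^0$ *long for $h$* if the path of $h$ from $x^0$ contains an arc of Euclidean length at least
$$2^{-11}\chi^{-3}q^{d/2}$$
which lies within distance $\chi^{-3}$ of every maximal point and on which $f\le f^*-2^{-\beta}$.

1) For every $h\in\mathcal H(\chi)$, all points of $K$ are long, except for a fraction at most $(n+1)/\chi$ of its volume.
2) For every $h\in\mathcal S(\chi)$, and in particular for the system (1), every $x^0$ with $\|x^0\|_\infty\le1-1/\chi$ is long.

*Proof.* Fix $h\in\mathcal H(\chi)$ and $x^0$ with $\|x^0\|_\infty\le1-1/\chi$. By Proposition 7, $\iota(U)$ lies in the interior of $K$. Put $\Phi(u)=D(\iota(u))$.

We bound the Hessian of $h_0\circ\iota$ on $U$. The quadratic term contributes $1$. The constraints of the cube contribute at most $\chi+1/4$, and the other constraints at most $m\mu/8\le1$. The total is at most $2\chi$, so (3) gives
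$$I\preceq\nabla^2\Phi\preceq2\chi^2I.$$

We first show that $x^0$ is long whenever
$$\|\nabla\Phi(o)\|=\|\nabla_uh(\iota(o))-\nabla_uh(x^0)\|\ge\frac1{4\chi}.\tag{15}$$
By Propositions 1 and 7, the path reaches the levels $f_i$ at times $t_0<\dots<t_{N-1}$, and $x(t_i)$ minimizes $D$ on $K_i$.

Let $u_i$ minimize $\Phi$ on $Z_i$. By Proposition 7 there are $u_i'\in Z_i$ and $\bar x\in K_i$ with
$$\|x(t_i)-\iota(u'_i)\|_\infty\le2\mu,\qquad\|\bar x-\iota(u_i)\|_\infty\le2\mu.$$
Also $x^0\in(1-2\mu)K$, so Proposition 2 applies with $\varepsilon=2\mu$. Using strong convexity and $D(x(t_i))\le D(\bar x)$, we obtain
$$\tfrac12\|u'_i-u_i\|^2\le\Phi(u'_i)-\Phi(u_i)\le32\chi m\sqrt{2\mu}.$$
By (11), $\|u_i'-u_i\|\le r/(24M)$. Hence the $u$-part of $x(t_i)$ is within $r/(12M)$ of $u_i$.

Divide the indices into $N/3$ consecutive triples. By Proposition 4, each triple contains two points $x(t_i)$ at distance at least $r/(6M)$. The arc from $t_0$ to $t_{N-1}$ therefore has length at least
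$$\frac N3\cdot\frac r{6M}>\frac{\sqrt N}{2304\chi^3}>2^{-11}\chi^{-3}q^{d/2}.$$
On this arc $f\le f_{N-1}\le f^*-2^{-\beta}$. The arc and all maximal points lie in $K_0$, whose diameter is at most $2r+4\mu\sqrt n<\chi^{-3}$. So $x^0$ is long.

To prove 1), fix the coordinates $\alpha$ and $y$ of $x^0$. By (3), the map $u\mapsto\nabla_uh(\alpha,u,y)$ does not decrease distances. The values of $u$ for which (15) fails thus form a set of diameter at most $1/(2\chi)$, and of area at most $1/(4\chi^2)$. The points of the smaller cube that satisfy (15) therefore have volume at least
$$2^n\Bigl[\Bigl(1-\frac1\chi\Bigr)^n-\frac1{16\chi^2}\Bigr]\ge2^n\Bigl(1-\frac{n+1}\chi\Bigr).$$
Since $K$ has volume at most $2^n$, 1) follows.

To prove 2), let $z$ be the first coordinate of $u$. The quadratic term in $z$ and the constraints $1\pm z$ contribute to $h$ a function $\varphi(z)$ with $\varphi''\ge1$. Its contribution to $\partial_z\Phi(o)$ is
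$$\varphi'\Bigl(1-\frac1{2\chi}\Bigr)-\varphi'(z^0)\ge\frac1{2\chi}.$$
Every other constraint involving $z$ has $|\partial_zg_j|\le\mu/2$, and its values at $\iota(o)$ and $x^0$ lie in $[\mu/2,2]$. Together these constraints contribute, in absolute value, at most
$$\tfrac18\chi m\mu\log(4/\mu)\le\chi m\sqrt\mu\le\frac1{4\chi}.$$
Thus (15) holds. ∎

**Corollary 9.** For each integer $k\ge2$ there is a normalized program with $O(k)$ constraints, satisfying the Assumption, with the following properties.

1) For each $h\in\mathcal H(2^k)$, the path has length at least $2^k$ from all initial points outside a fraction $O(k2^{-k})$ of $K$.
2) Every $x^0$ with $\|x^0\|_\infty\le1-2^{-k}$ is interior to $K$, and for each $h\in\mathcal S(2^k)$ the path from $x^0$ has length at least $2^k$.

In both cases this length is covered within distance $2^{-3k}$ of a maximal point.

*Proof.* Take $q=2$, $d=8k+22$ and $\chi=2^k$ in Theorem 8. ∎

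For normalized programs $R^2\le3m$ and $\nu\le2^m$, so Theorem 3 bounds the length of every trajectory of (1) by $\pi\sqrt{3m}\,2^m$. The worst length over normalized programs with at most $m$ constraints is therefore $2^{\Theta(m)}$, whether one takes the worst initial point or the median over $K$.

Corollary 9 also shows that the Euclidean projection of $x^0+tc$ has exponentially many linear pieces for every $x^0$ in the smaller cube. This is incompatible with the polynomial bound conjectured in [10]. For single paths with many pieces, compare [8, 13].

Finally we determine the exponent in Tanabe's bound.

**Corollary 10.** For a normalized program and $x^0=0$, the trajectory of (1) satisfies
$$l(t)\le\sqrt{2m\log(1+t)}.$$
If the data are rational with total bit length $L$, then $l(\infty)=O(\sqrt{mL})$. Neither the exponent $1/2$ of $\log(1+t)$ nor that of $L$ can be lowered, even if $\sqrt m$ is replaced by a factor $2^{o(m)}$.

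*Proof.* Here $H=h_0(x^*)\le m$ and $\kappa^2\le2\le m$. The bound in part 1) of Theorem 3 increases with $H$, which gives the first estimate.

A vertex value of $f$ is a quotient of two determinants formed from the data, so it has $O(L)$ bits [15, Theorem 3.2]. Hence $\phi_\nu-\phi_{\nu-1}\ge2^{-O(L)}$, and part 3) of Theorem 3 gives the second estimate.

Let $0\le a<1/2$, and fix $q$ with $q^{1/2}>(3q)^a$. Apply Theorem 8 with $\chi=4$, and let $d\to\infty$. By Proposition 1 the long arc ends by time $T=m2^\beta$, so
$$l(\infty)\ge l(T)\ge2^{-17}q^{d/2}.$$
For fixed $q$ we have $m=O(d)$. By (10), both $\log(1+T)$ and $L=O(m^2\beta)$ are at most $d^{O(1)}(3q)^d$. A bound with exponent $a$ would thus give $q^{d/2}\le2^{o(d)}(3q)^{ad}$, which is false for large $d$. ∎

In particular, a normalized program whose trajectory from the centre is exponentially long must have exponentially many digits in its data.

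## 6. Concluding Remark

The continuous model can oscillate over an exponential distance near a maximal point, even on a linear program that is almost a cube. A random initial point does not remove the oscillation, and neither does any Hessian metric in the range of Corollary 9. The result concerns the trajectories themselves. It gives no lower bound on the work of an algorithm that is allowed to jump over the oscillating arc.
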